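\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\cf}{{\cal F}}
\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{{\bf 1}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{$\diamondsuit$\medskip}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Truncated Stochastic Approximation with Shrinking Bounds: Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how truncations with random moving bounds affect the efficiency of stochastic approximation. For likelihood recursions in general, possibly non-ergodic, models we show that convex bounds which eventually contain the parameter cannot shrink too fast: for almost every parameter value they act only finitely often, and the procedure is efficient. Efficiency survives even for some bounds that lose the parameter infinitely often. For balls around an auxiliary estimator we give a necessary and sufficient condition on the radii. At the critical radius for a $\sqrt t$-consistent auxiliary estimator we find the limit distribution.
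\end{abstract}

\begin{center}
Keywords: {\small Stochastic approximation, Recursive estimation, Moving bounds, Asymptotic efficiency}
\end{center}

\section{Introduction}

Stochastic approximation (SA) originates in the work of Robbins and Monro \cite{RM} on solving an equation from noisy measurements. In statistics it replaces an estimator that needs the whole sample by one that is updated after each observation, and the main question is whether anything is lost by doing so. We study this question for the truncated procedures with random moving bounds introduced by Sharia \cite{Sh}.

To explain the problem, let $X_1,X_2,\dots$ be i.i.d.\ with a density depending on $\theta\in\R^m$, score $l(x,\theta)$ and Fisher information $i(\theta)$. Consider
\begin{equation}\label{iid}
Z_t=\Big[\,Z_{t-1}+\frac1t\, i(Z_{t-1})^{-1}l(X_t,Z_{t-1})\Big]_{U_t},
\end{equation}
where $[\,\cdot\,]_{U_t}$ is the projection onto a closed convex set $U_t$ computed from the data. Without the projection this is Sakrison's estimator \cite{Sakr}. It is a local method, which may leave the parameter set or settle at a wrong root. A natural remedy is to take for $U_t$ a ball of radius $\delta_t\to0$ around a consistent auxiliary estimator $\tilde\theta_t$. Then $Z_t$ is consistent, but it may inherit the inefficiency of $\tilde\theta_t$. This danger is pointed out in \cite{Sh}, where only convergence is treated. How fast may the bounds shrink?

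Shrinking bounds appear already in \cite{Khas} and \cite{Fab}, and were used for autoregressions in \cite{ShAR}. The most general results known to us are those of Sharia and Zhong \cite{SZ1}, \cite{SZ2}. Their theorem on asymptotic linearity assumes that the truncations stop after a finite time, and they secure this by widening the bounds (see Remark \ref{Comp}). For the expanding truncations of Chen and Zhu \cite{Chen}, which also stop, asymptotic normality is proved in \cite{Lel}. Projections that remain active have been studied for a fixed constraint set, see \cite{BK}, \cite{Liang}.

As in \cite{Sh}, call the bounds admissible if they contain the true parameter for all large $t$, almost surely. For the procedure \eqref{iid} in a smooth model our results are as follows.

(1) {\em Admissible bounds never shrink too fast.} For any admissible bounds with diameters tending to zero and for Lebesgue almost every $\theta$, only finitely many truncations occur, and $Z_t$ differs from the maximum likelihood estimator by $o(t^{-1/2})$ almost surely. Nothing is assumed about the rate of shrinking, the construction of the sets, or their shape beyond convexity. We prove this for general models with random matrix step-sizes and no ergodicity (Theorem \ref{Main}). A version in probability holds for general estimating functions (Theorem \ref{Cont}).

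(2) {\em Admissibility is not necessary, and there is an exact threshold.} Let $\tilde\theta_t$ behave as a mean of $N_t$ observations with unit covariance matrix, and let $\delta_t=\phi_t/\sqrt{N_t}$. Unless $\tilde\theta_t$ is already efficient, $Z_t$ is efficient if and only if
$$
\phi_t^{\,m}\,e^{-\phi_t^2/2}\,\log(e+t/N_t)\to0
$$
(Theorems \ref{Thr} and \ref{Crit}). For a $\sqrt t$-consistent $\tilde\theta_t$ this means $\sqrt t\,\delta_t\to\infty$. For a slower one, $Z_t$ is either efficient or not even $\sqrt t$-consistent.

(3) {\em The loss at the critical radius can be computed.} If $\tilde\theta_t$ is $\sqrt t$-consistent and $\sqrt t\,\delta_t$ has a finite limit, the limit law is the efficient one convolved with a functional of a reflected diffusion. For $m=1$, if $\tilde\theta_t$ has asymptotic variance $i^{-1}+\sigma^2$ and $\delta_t=a\sigma/\sqrt t$, then $Z_t$ has asymptotic variance
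\begin{equation}\label{one}
i^{-1}+\frac{\sigma^2}{1+ae^{a^2/2}\int_0^ae^{-y^2/2}dy}.
\end{equation}

The reason for (1) is statistical. One sequence of bounds has to work for all parameter values, including those that the data cannot yet tell apart. It must therefore carry nearly all the posterior mass, and a convex set that does so contains a large ellipsoid around the maximum of the likelihood.

In Section 2.1 we describe the procedure. Section 2.2 deals with admissible bounds, Section 2.3 with the threshold, and Section 2.4 with examples. Some calculations are collected in Section 3.

\section{Efficiency}

\subsection{Main objects and notation}

Let $\Theta\subset\R^m$ be open and let $P^\theta$, $\theta\in\Theta$, be probability measures on a filtered space $(\Omega,\cf,(\cf_t))$, depending measurably on $\theta$. We study the procedure
\begin{equation}\label{TSA}
Z_t=[Y_t]_{U_t},\qquad Y_t=Z_{t-1}+A_t^{-1}\Psi_t(Z_{t-1}),\qquad t=1,2,\dots
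\end{equation}
Here $\Psi_t(z)$ is an adapted random field and
$$
A_t=A_{t-1}+H_tH_t^T,
$$
where $H_t$ are predictable matrices with $m$ rows, $A_0\ge0$ and $A_1>0$. A state dependent factor in the step-size can be included in $\Psi_t$. The sets $U_t\subset\Theta$ are non-empty, closed, convex and $\cf_t$-measurable. The truncation $[y]_{U_t}$ is the point of $U_t$ nearest to $y$ in the norm $\|u\|_t=(u^TA_tu)^{1/2}$, so that
\begin{equation}\label{proj}
\|Z_t-z\|_t\le\|Y_t-z\|_t\qquad\mbox{for all } z\in U_t.
\end{equation}
For scalar $A_t$, as in \eqref{iid}, this is the Euclidean truncation of \cite{Sh}. None of $Z_0,A_t,\Psi_t,U_t$ depends on $\theta$. We say that a {\em truncation occurs} at time $t$ if $Z_t\ne Y_t$. In that case $Z_t$ lies on the boundary of $U_t$. The bounds are {\em admissible for} $\theta$ if $\theta\in U_t$ eventually, $P^\theta$-a.s.

Put $\Delta_t=Z_t-\theta$. We assume that under $P^\theta$
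\begin{equation}\label{dec}
\Psi_t(\theta)=H_t\xi_t,\qquad
\Psi_t(Z_{t-1})=H_t\big(\xi_t-H_t^T\Delta_{t-1}+r_t+\eta_t\big),
\end{equation}
where $r_t$ is predictable and $\xi_t,\eta_t$ are martingale differences with finite conditional variances. Thus $r_t$ is the non-linear part of the regression function and $\eta_t$ is the state dependent part of the noise. The procedure will be compared with the linear statistic
$$
Z_t^*=\theta+A_t^{-1}\sum_{s=1}^t\Psi_s(\theta).
$$
In the likelihood case, efficiency means asymptotic equivalence to $Z_t^*$. By \eqref{dec}, for $t\ge2$,
\begin{align}
A_t(Y_t-\theta)&=A_{t-1}\Delta_{t-1}+H_t(r_t+\xi_t+\eta_t),\label{rec1}\\
A_t(Y_t-Z_t^*)&=A_{t-1}(Z_{t-1}-Z^*_{t-1})+H_t(r_t+\eta_t).\label{rec2}
\end{align}

Let $\lambda_t$ be the smallest eigenvalue of $A_t$ and $L_t=1+\log(\det A_t/\det A_1)$. Write $E_{t-1}$ for $E^\theta\{\cdot\mid\cf_{t-1}\}$. For $\cf_{t-1}$-measurable $u,r$ and a martingale difference $\zeta$ we have (see Section \ref{App})
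\begin{equation}\label{step}
\begin{split}
E_{t-1}\big\|A_t^{-1}\{A_{t-1}u+H_t(r+\zeta)\}\big\|_t^2\le{}&
\|u\|_{t-1}^2+|r|^2-\frac{|H_t^Tu-r|^2}{1+|H_t^TA_{t-1}^{-1}H_t|}\\
&+(L_t-L_{t-1})E_{t-1}|\zeta|^2 .
\end{split}
\end{equation}

We use two standard facts about an adapted process $V_t\ge0$ with finite drift $d_t=E_{t-1}V_t-V_{t-1}$. By the Robbins--Siegmund lemma \cite{RS}, if $\sum d_t^+<\infty$ a.s., then $V_t$ has a finite limit and $\sum d_t^-<\infty$ a.s. By Lenglart's inequality \cite{Leng}, for $a,b>0$ and $n\le t\le\infty$,
\begin{equation}\label{Len}
P\Big\{\sup_{n\le s\le t}V_s> a\Big\}\le \frac ba+P\Big\{V_n+\sum_{n<s\le t}d_s^+>b\Big\}.
\end{equation}

\noindent{\bf\em Convention.}

\noindent$\bullet$ {\em Relations between random variables hold $P^\theta$-a.s.\ unless stated otherwise, and ``eventually'' means after a finite random time.}\\
$\bullet$ {\em ``Almost every $\theta$'' refers to Lebesgue measure on $\Theta$.}\\
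$\bullet$ {\em $|\cdot|$ is the Euclidean or operator norm, $\one$ is the identity matrix, and $S(z,\delta)$ is the closed Euclidean ball with centre $z$ and radius $\delta$.}\\
$\bullet$ {\em $c$ and $C$ are positive finite quantities which do not depend on time and may change from line to line. In almost sure bounds they may be random.}

\subsection{Admissible bounds}

Suppose that the restrictions of the measures $P^z$ to $\cf_t$ have jointly measurable densities $p_t(z)$ with respect to a $\sigma$-finite measure. Consider the following conditions at a point $\theta$.
\begin{description}
\item[(R)] $\sup_tE_{t-1}|\xi_t|^2<\infty$, and for some random $k_t\ge1$ we have $k_t|\Delta_{t-1}|\to0$ and, eventually,
$$
|r_t|\le k_t|\Delta_{t-1}|\,|H_t^T\Delta_{t-1}|,\qquad E_{t-1}|\eta_t|^2\le k_t|\Delta_{t-1}|.
$$
\item[(G)] $\lambda_t\to\infty$, \ $k_t^2L_t^6=O(\lambda_{t-1})$ \ and \ $|H_t^TA_{t-1}^{-1}H_t|=O(1)$.
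\item[(Q)] Eventually, for all $z$ with $\|z-\theta\|_t\le2L_t$,
$$
-C-C\|z-Z_t^*\|_t^2\le\log\frac{p_t(z)}{p_t(Z_t^*)}\le C-c\|z-Z_t^*\|_t^2 .
$$
\end{description}
In the examples $k_t$ is bounded, so (R) amounts to consistency and local smoothness. Consistency is automatic for admissible bounds whose diameters tend to zero. Condition (G) allows the information to grow at very different random rates in different directions. Condition (Q) says that the likelihood has a local peak near $Z_t^*$, as it does for a likelihood recursion.

\begin{lemma}\label{Rate}
Let the bounds be admissible for $\theta$ and let {\rm (R)} and {\rm (G)} hold. Then
\begin{equation}\label{rate}
\|\Delta_t\|_t^2+\|Z_t^*-\theta\|_t^2+\sum_{s\le t}|H_s^T\Delta_{s-1}|^2=O(L_t^{3/2}),
\end{equation}
and the variables $\beta_t=|r_t|^2+(L_t-L_{t-1})E_{t-1}|\eta_t|^2$ have a finite sum.
\end{lemma}

\pf Put $V_t=\|Y_t-\theta\|_t^2$ and $w_t=H_t^T\Delta_{t-1}$. By \eqref{proj}, $\|\Delta_t\|_t^2\le V_t$ eventually, and by (R), $|r_t|=o(1)|w_t|$. Hence \eqref{rec1} and \eqref{step} give
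$$
E_{t-1}V_t\le V_{t-1}-c|w_t|^2+C(L_t-L_{t-1})
$$
eventually. The sequence $L_t$ is predictable and non-decreasing, and $\sum(L_t-L_{t-1})L_t^{-3/2}<\infty$. The Robbins--Siegmund lemma applied to $V_tL_t^{-3/2}$ shows that this process is bounded and that $\sum|w_t|^2L_t^{-3/2}<\infty$. The same argument with $r_t=\eta_t=0$ applies to $\|Z_t^*-\theta\|_t^2$. This proves \eqref{rate}. Now (G) gives $k_t|\Delta_{t-1}|=O(k_tL_t\lambda_{t-1}^{-1/2})=O(L_t^{-2})$. So eventually
$$
\beta_t\le C|w_t|^2L_t^{-4}+C(L_t-L_{t-1})L_t^{-2},
$$
which is summable. \epf

Fix a continuous positive probability density $\pi$ on $\Theta$, and let $\Pi_t(dz)\propto p_t(z)\pi(z)dz$ be the posterior distribution. It is used only in the proofs. The next lemma is a form of the martingale argument of Doob \cite{Doob} and of Blackwell and Dubins \cite{BD}.

\begin{lemma}\label{Post}
If adapted random sets $U_t'$ are admissible for almost every $\theta$, then $\Pi_t(U_t')\to1$, $P^\theta$-a.s., for almost every $\theta$.
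\end{lemma}

\pf Let $\mathbb P(d\theta,d\omega)=\pi(\theta)d\theta\,P^\theta(d\omega)$, and let $G_n$ be the set of $(\theta,\omega)$ such that $\theta\notin U_s'(\omega)$ for some $s\ge n$. Then $\mathbb P(G_n)\to0$. For $t\ge n$ we have $1-\Pi_t(U_t')\le\mathbb P(G_n\mid\cf_t)$. By Doob's maximal inequality,
$$
\mathbb P\Big\{\sup_{t\ge n}\big(1-\Pi_t(U_t')\big)>\ve\Big\}\le\mathbb P(G_n)/\ve\to0 .
$$
So $\Pi_t(U_t')\to1$, $\mathbb P$-a.s., and the result follows from Fubini's theorem. \epf

\begin{theorem}\label{Main}
Suppose that for almost every $\theta$ the bounds are admissible and {\rm (R)}, {\rm (G)} and {\rm (Q)} hold. Then for almost every $\theta$, $P^\theta$-a.s.,
\begin{description}
\item[(a)] for every $M$, eventually $\{z:\|z-Z_t^*\|_t\le M\}\subset U_t$;
\item[(b)] only finitely many truncations occur;
\item[(c)] $\|Z_t-Z_t^*\|_t\to0$.
\end{description}
\end{theorem}

\pf (a) The ellipsoids ${\cal E}_t=\{z:\|z-Z_t\|_t\le L_t\}$ do not depend on $\theta$. Since $L_t\to\infty$, they are admissible for almost every $\theta$ by \eqref{rate}. So Lemma \ref{Post} gives
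\begin{equation}\label{mass}
\Pi_t(U_t\cap{\cal E}_t)\to1
\end{equation}
for almost every $\theta$. Fix such a $\theta$ at which the conditions hold, and use the coordinates $v=A_t^{1/2}(z-Z_t^*)$. By \eqref{rate}, eventually ${\cal E}_t$ contains $\{|v|\le M+2\}$ and lies in the region where (Q) applies. By (G) this region shrinks to $\theta$, so on it $\pi$ is eventually between $\pi(\theta)/2$ and $2\pi(\theta)$. Therefore the density of $v$ under $\Pi_t(\cdot\mid{\cal E}_t)$ is at least
$$
\frac{e^{-C-C(M+2)^2}}{4\int_{\R^m}e^{C-c|v|^2}dv}
$$
on $\{|v|\le M+2\}$. This bound does not depend on $t$.

Suppose that a point with $|v|\le M$ is not in $U_t$. By convexity, $U_t$ misses an open half-space having this point on its boundary. The half-space contains an open unit ball inside $\{|v|\le M+2\}$. So $\Pi_t(U_t\mid{\cal E}_t)$ is bounded away from $1$ at all such times. By \eqref{mass} there are only finitely many of them.

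(b) Put $V_t=\|Y_t-Z_t^*\|_t^2$. By (a), $Z_t^*\in U_t$ eventually, and then $\|Z_t-Z_t^*\|_t^2\le V_t$ by \eqref{proj}. From \eqref{rec2} and \eqref{step} we get $E_{t-1}V_t\le V_{t-1}+\beta_t$ eventually. By Lemma \ref{Rate} and the Robbins--Siegmund lemma, $V_t$ is bounded. Since (a) holds for all $M$ simultaneously, $Y_t\in U_t$ eventually.

(c) Let $T_{n,t}=A_t^{-1}\sum_{n<s\le t}H_s(r_s+\eta_s)$. If no truncation occurs after time $n$, then \eqref{rec2} gives
$$
Z_t-Z_t^*=A_t^{-1}A_n(Z_n-Z_n^*)+T_{n,t}.
$$
The $\|\cdot\|_t$-norm of the first term tends to zero because $\lambda_t\to\infty$. By \eqref{step}, the drift of $\|T_{n,t}\|_t^2$ is at most $\beta_t$. So \eqref{Len} yields
$$
P^\theta\Big\{\limsup_t\|Z_t-Z_t^*\|_t^2>\ve\Big\}\le\ve+P^\theta\Big\{\sum_{s>n}\beta_s>\ve^2\Big\}+P^\theta\{Z_s\ne Y_s\mbox{ for some }s>n\}.
$$
Let $n\to\infty$ and then $\ve\to0$. \epf

\begin{remark}\label{Comp}
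Statement (b) is the hypothesis (E1) of Theorem 2.4 in \cite{SZ2}. Remark 2.8 of that paper verifies it for balls whose radius dominates almost sure rates of both $\tilde\theta_t$ and $Z_t$. Theorem \ref{Main} shows that for likelihood recursions it follows from admissibility, outside a null set of parameters.

The null set cannot be removed. Let $X_t$ be i.i.d.\ $N(\theta,1)$ with sample mean $\bar X_t$. Imitating Hodges' estimator, take $U_t=\{0\}$ if $|\bar X_t|\le t^{-1/4}$ and $U_t=S(\bar X_t,t^{-1/4})$ otherwise. These bounds are admissible for every $\theta$, but for $\theta=0$ we have $Z_t=0$ eventually, and (a)--(c) fail.
\end{remark}

In the rest of this subsection and in the next one we take $H_t=\one$ and $A_t=t\one$. We no longer assume (Q), so the estimating function need not be the score. We use the following condition.
\begin{description}
\item[(C)] For some non-random $C$ and $\rho>0$, we have $E_{t-1}|\xi_t|^2\le C$ and, whenever $|\Delta_{t-1}|\le\rho$,
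$$
|r_t|\le C|\Delta_{t-1}|^2,\qquad E_{t-1}|\eta_t|^2\le C|\Delta_{t-1}|.
$$
\end{description}
The property in question is
\begin{equation}\label{AL}
\sqrt t\,(Z_t-Z_t^*)\to0\quad\mbox{in probability}.
\end{equation}
If (C) holds and $Z_t\to\theta$, then by \eqref{Len}
\begin{equation}\label{noise}
\max_{j\le t}\Big|\sum_{s\le j}\xi_s\Big|=O_P(\sqrt t),\qquad
\max_{j\le t}\Big|\sum_{s\le j}\eta_s\Big|=o_P(\sqrt t).
\end{equation}

\begin{lemma}\label{Win}
Let {\rm (C)} hold and $Z_t\to\theta$. Suppose that integers $n=n_t\to\infty$ satisfy $n/t\to0$ and $n^{3/4}|\Delta_n|=O_P(t^{1/4})$, and that for every $M$
\begin{equation}\label{cover}
P^\theta\big\{S(\theta,M/\sqrt t)\subset U_s\ \mbox{ for all } n<s\le t\big\}\to1 .
\end{equation}
Then \eqref{AL} holds.
\end{lemma}

\pf Decrease $\rho$ so that $C\rho\le1/4$. If $|\Delta_{s-1}|\le\rho$, then by \eqref{rec1}
$$
E_{s-1}|Y_s-\theta|^2\le\Big(1-\frac3{4s}\Big)^2|\Delta_{s-1}|^2+\frac C{s^2}
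\le\Big(\frac s{s+1}\Big)^{3/2}|\Delta_{s-1}|^2+\frac C{s^2}.
$$
Let $\chi_s$ be the indicator of the event that $|\Delta_{j-1}|\le\rho$ and $\theta\in U_j$ for all $n<j\le s$. By \eqref{proj}, the drift of $(s+1)^{3/2}|\Delta_s|^2\chi_s$ is at most $Cs^{-1/2}$. Since $P^\theta\{\chi_t=1\}\to1$, \eqref{Len} gives
$$
\zeta_t:=t^{-1/4}\max_{n\le s\le t}s^{3/4}|\Delta_s|=O_P(1).
$$
Fix $\ve\in(0,1)$ and let $j=\lceil\ve t\rceil$. For $j\le s\le t$ we have $|\Delta_s|\le\ve^{-3/4}\zeta_t/\sqrt t$. By \eqref{cover}, with probability tending to one each of these $Z_s$ is an interior point of $U_s$, so that no truncation occurs at these times. Then
$$
t(Z_t-Z_t^*)=j\Delta_j-\sum_{s\le j}\xi_s+\sum_{j<s\le t}(r_s+\eta_s).
$$
For large $t$ the first term has norm at most $(2\ve)^{1/4}\zeta_t\sqrt t$, and the second has second moment at most $C\ve t$. The third is $o_P(\sqrt t)$ by (C) and \eqref{noise}. Let $t\to\infty$ and then $\ve\to0$. \epf

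Denote $g_n(\theta)=P^\theta\{\theta\notin U_s\mbox{ for some }s>n\}$. Admissibility means that $g_n(\theta)\downarrow0$. The next proof shifts the parameter, an idea taken from the theory of superefficiency \cite{LeCam}, \cite{Bah}.

\begin{theorem}\label{Cont}
Suppose that for every $\theta$ the bounds are admissible, {\rm (C)} holds and $Z_t\to\theta$. Suppose also that for every $\theta$ and every bounded sequence $h_t$, the measures $P^\theta|_{\cf_t}$ are contiguous to $P^{\theta+h_t/\sqrt t}|_{\cf_t}$. Then \eqref{AL} holds for almost every $\theta$. It also holds at every $\theta$ in a neighbourhood of which $g_n\to0$ uniformly.
\end{theorem}

\pf We apply Lemma \ref{Win} with $n_t=\lfloor t^{1/4}\rfloor$. Only \eqref{cover} needs checking. Almost every $\theta$ is a Lebesgue point of all the functions $g_n$. For such a $\theta$, any cube $Q$ and any fixed $n$,
$$
\limsup_t\int_Qg_{n_t}(\theta+h/\sqrt t)\,dh\le\lim_t\int_Qg_n(\theta+h/\sqrt t)\,dh={\rm vol}(Q)\,g_n(\theta).
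$$
So the left hand side is zero, and there are $h_t\in Q$ with $g_{n_t}(\theta+h_t/\sqrt t)\to0$. The latter is also true if $g_n\to0$ uniformly near $\theta$. By contiguity,
$$
P^\theta\big\{\theta+h_t/\sqrt t\in U_s\ \mbox{ for all } n_t<s\le t\big\}\to1 .
$$
Apply this to the $2^m$ cubes obtained from $[M,M+1]^m$ by changing signs of coordinates. If one point is chosen in each of them, the convex hull of these points contains $[-M,M]^m$. Since $U_s$ is convex, \eqref{cover} follows. \epf

\begin{remark}
In Theorem \ref{Cont} the truncations need not stop for any $\theta$. Observe independent $X_t\sim N(\theta,1)$ and $X_t'\sim N(\theta,1/9)$. Take $\Psi_t(z)=X_t-z$ and, for $t\ge3$, $U_t=S(\bar X_t',(t^{-1}\log\log t)^{1/2})$. By the law of the iterated logarithm these bounds are admissible. If the truncations stopped, we would have $Z_t=\bar X_t+O(1/t)\in U_t$, contradicting the same law for $\bar X_t-\bar X_t'$.
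\end{remark}

\subsection{Necessary and sufficient conditions}

We now fix $\theta$, write $P=P^\theta$, and take $U_t=S(\tilde\theta_t,\delta_t)$, where $\tilde\theta_t$ is adapted and $\delta_t\to0$ is non-random. Admissibility is not assumed. The accuracy of $\tilde\theta_t$ is described by an effective sample size $N_t$.
\begin{description}
\item[(B1)] $N_t>0$ is non-random, and $t/N_t$ and $N_t/t^\beta$ are non-decreasing for some $\beta\in(0,1]$.
\item[(B2)] For some $\kappa>0$, possibly on an extension of the probability space,
$$
\tilde\theta_t=\theta+W(N_t)/N_t+O(N_t^{-1/2-\kappa}),
$$
where $W$ is a Brownian motion with a non-singular covariance matrix $\Sigma$. The largest eigenvalue of $\Sigma$ equals $1$ and has multiplicity $\nu$.
\item[(B3)] $\phi_t=\delta_t\sqrt{N_t}$ is positive and non-decreasing.
\end{description}
The normalisation of $\Sigma$ is achieved by rescaling $N_t$. The process $W$ may depend on the noise of the procedure in any way.

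The process $\Gamma(v)=e^{-v/2}W(e^v)$ is a stationary reversible Ornstein--Uhlenbeck process. Put
$$
q(\phi)=P\Big\{\max_{0\le v\le1}|\Gamma(v)|>\phi\Big\},\qquad \mu(\phi)=\min(\phi/4,1/\phi).
$$
The following facts are proved in Section \ref{App}. Exact asymptotics for such excursion probabilities are given in \cite{Pit}.

\begin{lemma}\label{OU}
{\rm (a)} For $T\ge2$,
$$
c\min(1,Tq(\phi))\le P\Big\{\max_{0\le v\le T}|\Gamma(v)|>\phi\Big\}\le(T+1)q(\phi).
$$
{\rm (b)} Let $\mu=\mu(\phi)$, $|x|\ge\phi-\mu$ and $w=x/|x|$. Given $\Gamma(0)=x$, with probability at least $c$,
$$
w^T\Gamma(v)\ge\mu\ \mbox{ on }[0,2\mu^2]\qquad\mbox{and}\qquad w^T\Gamma(v)\ge\phi+\mu\ \mbox{ on }[\mu^2,2\mu^2].
$$
{\rm (c)} $q(\phi)\asymp\phi^\nu e^{-\phi^2/2}$ as $\phi\to\infty$.

\noindent The constants depend only on $\Sigma$.
\end{lemma}

\begin{theorem}\label{Thr}
Let {\rm (C)} and {\rm (B1)--(B3)} hold. If
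\begin{equation}\label{T}
\phi_t^{\,\nu}\,e^{-\phi_t^2/2}\,\log(e+t/N_t)\to0,
\end{equation}
then \eqref{AL} holds. If \eqref{T} fails and $t/N_t\to\infty$, then
\begin{equation}\label{bad}
\limsup_{t\to\infty}P\big\{\sqrt t\,|Z_t-\theta|>(t/N_t)^{1/4}\big\}>0 .
\end{equation}
\end{theorem}

\pf Since $\tilde\theta_t\to\theta$ and $\delta_t\to0$, we have $Z_t\to\theta$. Write $\Lambda_t=\log(e+t/N_t)$ and $v_t=\log N_t$. By (B1) and (B2), for $s\le t$,
\begin{equation}\label{grid}
\beta\log(t/s)\le v_t-v_s\le\log(t/s),\qquad
\sqrt{N_s}\,(\tilde\theta_s-\theta)=\Gamma(v_s)+O(s^{-\beta\kappa}).
\end{equation}
By Lemma \ref{OU}(c), condition \eqref{T} is equivalent to $\Lambda_tq(\phi_t)\to0$.

\smallskip
{\em Sufficiency.} Under \eqref{T}, $\phi_t\to\infty$, so $n\delta_n^2=\phi_n^2n/N_n$ increases to infinity. Let $n=n_t$ be the largest integer with $n^3\delta_n^4\le t$. Then $n\to\infty$ and $n/t\to0$. Also $|\Delta_n|=O_P(\delta_n)$, so $n^{3/4}|\Delta_n|=O_P(t^{1/4})$. By Lemma \ref{Win} it remains to check \eqref{cover}.

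Put $j=n+1$. Since $t<j^3\delta_j^4$, we have $v_t-v_j\le2\Lambda_j+4\log\phi_j$. For $j\le s\le t$ we have $\sqrt{N_s/t}\le\sqrt{N_j/j}\le C/\Lambda_j$, and the remainder in \eqref{grid} is $o(1/\Lambda_j)$. So, for large $t$, the inclusions in \eqref{cover} hold if $|\Gamma|\le\phi_j-C_M/\Lambda_j$ on $[v_j,v_t]$, where $C_M$ is a constant. By Lemma \ref{OU}(a) this fails with probability at most
$$
C(\Lambda_j+\log\phi_j)\,q(\phi_j-C_M/\Lambda_j).
$$
By Lemma \ref{OU}(c), this is $O(\Lambda_jq(\phi_j))$ when $\phi_j\le\Lambda_j$, and $O(\phi_jq(\phi_j-C_M))$ otherwise. Both tend to zero.

\smallskip
{\em Necessity.} We show that, with probability bounded below, the last approach of the boundary to $\theta$ drags $Z_s$ so far that it cannot return by time $t$. Let $t\to\infty$ along a sequence on which $\Lambda_tq(\phi_t)\ge c$. Then $\phi_t^2=O(\log\Lambda_t)$. Put $\mu_s=\mu(\phi_s)$ and
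$$
\mu_*=\min_{s\le t}\mu_s,\qquad n=\lceil t(N_t/t)^{\beta/8}\rceil,\qquad n'=\lfloor e^{-1/\beta}n\rfloor,\qquad d=\frac{\mu_*n'}{2\sqrt{N_t}}.
$$
Then $\mu_*\ge c(\log\Lambda_t)^{-1/2}$, $n'\ge ct^{7/8}$ and
\begin{equation}\label{dlarge}
d/\sqrt t\ge c\mu_*(t/N_t)^{3/8}.
\end{equation}
By \eqref{grid}, $v_{s+1}-v_s\le1/s$. By the Borel--Cantelli lemma the oscillation of $\Gamma$ on $[v_s,v_{s+1}]$ is $O(s^{-1/3})$. For $s\ge n'$ these two quantities and the remainder in \eqref{grid} are $o(\mu_*^2)$.

Let $\tau$ be the largest $s\le t$ with $|\Gamma(v_s)|\ge\phi_s-\mu_s$, and $\tau=0$ if there is none. Since $v_t-v_n\ge c\Lambda_t$, Lemma \ref{OU}(a) shows that $|\Gamma|$ exceeds $\phi_t$ on $[v_n,v_t]$ with probability at least $c$. Hence $P\{\tau\ge n\}\ge c$ for large $t$. The event $\{\tau=s\}$ depends only on $\Gamma(v)$, $v\ge v_s$. So we may apply the Markov property and Lemma \ref{OU}(b) to $\Gamma$ run backwards from $v_\tau$. We find that, with probability at least $c$, there are a unit vector $w$ and an integer $\tau'\in[n',\tau]$ such that
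$$
w^T\Gamma(v_{\tau'})\ge\phi_{\tau'}+\mu_*,\qquad w^T\Gamma(v_s)\ge\mu_*\ \ (\tau'\le s\le\tau),\qquad |\Gamma(v_s)|<\phi_s-\mu_*\ \ (\tau<s\le t).
$$
Put $x_s=s\Delta_s$ and $y_s=\xi_s+\eta_s+r_s$, so that $s(Y_s-\theta)=x_{s-1}+y_s$. By \eqref{grid}, outside an event of vanishing probability the three inequalities have the following consequences.
\begin{itemize}
\item Since $Z_{\tau'}\in U_{\tau'}$, we have $w^Tx_{\tau'}\ge d$.
\item For $\tau'<s\le\tau$ we have $s\,w^T(\tilde\theta_s-\theta)\ge d$. As $Z_s$ lies on the segment from $Y_s$ to $\tilde\theta_s$, it follows that $w^Tx_s\ge\min\{d,\,w^T(x_{s-1}+y_s)\}$.
\item For $\tau<s\le t$ the boundary of $U_s$ is at distance at least $d/s$ from $\theta$. So either $|x_s|\ge d$ or $x_s=x_{s-1}+y_s$.
\end{itemize}
Let $b=\max_{n'\le i\le j\le t}|\sum_{i<s\le j}y_s|$. The first two statements give $|x_\tau|\ge d-b$, and the third then gives $|x_t|\ge d-2b$.

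By \eqref{noise} and \eqref{dlarge}, the martingale terms contribute $o_P(d)$ to $b$. For $n'\le s\le t$, the inclusion $Z_s\in U_s$ and the law of the iterated logarithm give $|\Delta_s|^2=O(\log t/N_{n'})$. Since $N_{n'}\ge N_tn'/t$ and $N_t\ge ct^\beta$,
$$
\frac1d\sum_{n'<s\le t}|r_s|=O\Big(\frac{(t/n)^2\log t}{\mu_*\sqrt{N_t}}\Big)=O(t^{-\beta/4}\log^2t).
$$
Thus $b=o_P(d)$, and $|x_t|\ge d/2$ with probability bounded below. By \eqref{dlarge} this implies \eqref{bad}. \epf

\begin{remark}
Let $\Sigma=\one$, $N_t=t^\beta$ with $\beta<1$, and $\phi_t^2=2\log\log t+a\log\log\log t$ for large $t$. Then \eqref{AL} holds exactly when $a>m$. By Kolmogorov's integral test \cite{IM}, the bounds are admissible exactly when $a>m+2$. For $N_t=t$ the gap is much wider: admissibility requires $\phi_t$ of order $\sqrt{\log\log t}$, whereas any $\phi_t\to\infty$ gives \eqref{AL}. In the first case $P\{\theta\in U_t\}\to1$ for every $a$, so confidence sets with coverage tending to one need not be safe bounds.
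\end{remark}

One case is left: \eqref{T} fails and $t/N_t$ is bounded. Then $\sqrt t\,\delta_t$ has a finite positive limit $a$, and the answer depends on the joint behaviour of $\tilde\theta_t$ and $Z_t^*$. We replace (B1)--(B3) by the following condition, which is typical of a regular inefficient $\tilde\theta_t$ (see Example 1).
\begin{description}
\item[(J)] With $s=\lfloor tu\rfloor$, the processes $t^{-1/2}s(Z_s^*-\theta)$ and $t^{-1/2}s(Z_s^*-\tilde\theta_s)$ converge jointly in distribution, uniformly on each interval $\ve\le u\le1$, to independent Brownian motions $W^*(u)$ and $D(u)$ with covariance matrices $\Sigma^*$ and $\Sigma_D\ne0$.
\end{description}
Now put $\Gamma(v)=e^{-v/2}D(e^v)$, so that $d\Gamma=-\frac12\Gamma dv+dB$ for a Brownian motion $B$. Consider the same equation with reflection in the ball $S(0,a)$,
\begin{equation}\label{refl}
d\Gamma_a=-\tfrac12\Gamma_a\,dv+dB-\Gamma_a\,d\ell ,
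\end{equation}
where $\ell$ is continuous and non-decreasing and grows only when $|\Gamma_a|=a$. It has a unique strong solution from each starting point \cite{Tan}. The distance between two solutions decreases at least as fast as $e^{-v/2}$. Letting the starting time tend to $-\infty$, we obtain a solution for which $(\Gamma,\Gamma_a)$ is stationary. Put $K_a=\Gamma_a(0)-\Gamma(0)$.

\begin{theorem}\label{Crit}
Let {\rm (C)} and {\rm (J)} hold and $\sqrt t\,\delta_t\to a\in(0,\infty)$. Then \eqref{AL} fails, and $\sqrt t\,(Z_t-\theta)$ converges in distribution to the sum of the independent vectors $W^*(1)$ and $K_a$. If $\Sigma_D=\sigma^2\one$, the limit has mean zero and covariance matrix
\begin{equation}\label{cov}
\Sigma^*+\frac{\sigma^2}{J_m(a/\sigma)}\,\one,\qquad
J_m(x)=1+\sum_{j=1}^\infty\frac{(2j+1)\,x^{2j}}{(m+2)(m+4)\cdots(m+2j)} .
\end{equation}
\end{theorem}

\pf We adapt the estimates of Tanaka \cite{Tan} to a moving ball. Fix $\ve\in(0,1)$. For $u\in[\ve,1]$ and $s=\lfloor tu\rfloor$ put
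$$
X^t(u)=\frac{s(Z_s-\tilde\theta_s)}{\sqrt t},\qquad
D^t(u)=\frac{s(Z_s^*-\tilde\theta_s)+\sum_{\lfloor\ve t\rfloor<i\le s}(r_i+\eta_i)}{\sqrt t},\qquad
\rho^t(u)=\frac{s\delta_s}{\sqrt t},
$$
and $K^t=X^t-D^t$. By \eqref{rec2}, the jumps of $K^t$ are $s(Z_s-Y_s)/\sqrt t$. Thus $|X^t|\le\rho^t$, and $K^t$ moves only when $|X^t|=\rho^t$, in the direction of $-X^t$. By \eqref{refl}, the functions $X(u)=\sqrt u\,\Gamma_a(\log u)$, $\rho(u)=a\sqrt u$ and $K=X-D$ have the same two properties.

Since $Z_s\in U_s$, (J) gives $\max_{\lfloor\ve t\rfloor\le s\le t}|\Delta_s|=O_P(t^{-1/2})$. By (C) and \eqref{Len} the sum in $D^t$ is $o_P(\sqrt t)$ uniformly in $u$. By Skorokhod's representation we may therefore suppose that, almost surely, $\sqrt t(Z_t^*-\theta)\to W^*(1)$ and
$$
\omega_t:=\sup|D^t-D|+\sup|\rho^t-\rho|\to0 .
$$

The variation of $K^t$ stays bounded. Indeed, let $\rho_0=a\sqrt\ve/2$ and split $[\ve,1]$ into finitely many intervals on which, for large $t$, $\rho^t\ge\rho_0$ and the oscillation of $D^t$ is at most $\rho_0/2$. On such an interval with left end $u_0$, the function $f=D^t(u_0)+K^t$ is within $\rho_0/2$ of $X^t$. Taking integrands at their right-continuous values, we get $d|f|^2\le2f^TdK^t\le-\rho_0|dK^t|$. So the variation over the interval is at most $\rho^t(u_0)^2/\rho_0$.

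Next, $(X^t-X)^TdK^t\le(\rho-\rho^t)|dK^t|$ and $(X-X^t)^TdK\le(\rho^t-\rho)|dK|$. Hence
$$
d|K^t-K|^2\le2(K^t-K)^T(dK^t-dK)\le2\omega_t\,(|dK^t|+|dK|).
$$
It follows that
$$
\limsup_t|K^t(1)-K(1)|\le\limsup_t|K^t(\ve)-K(\ve)|\le2a\sqrt\ve .
$$
Now $K(1)=K_a$ and $K^t(1)=\sqrt t(Z_t-Z_t^*)+o_P(1)$. As $\ve$ is arbitrary, the pair $\sqrt t(Z_t^*-\theta,\,Z_t-Z_t^*)$ converges in distribution to $(W^*(1),K_a)$. The vector $K_a$ is a function of $D$, so it is independent of $W^*$. It is not a.s.\ zero, since $|K_a|\ge|D(1)|-a$. Formula \eqref{cov} is derived in Section \ref{App}. \epf

For $m=1$, \eqref{cov} reduces to \eqref{one}. Radii of one, two and three times $\sigma/\sqrt t$ leave about $41\%$, $5.4\%$ and $0.3\%$ of the excess variance of the auxiliary estimator.

\subsection{Examples}

{\bf Example 1} Consider \eqref{iid}, that is, $A_t=t\one$ and $\Psi_t(z)=i(z)^{-1}l(X_t,z)$. Suppose that $E^\theta|l(X_1,z)|^2<\infty$ for all $\theta$ and $z$. Suppose that near each $\theta$ the score has two continuous derivatives in $z$, dominated by a $P^\theta$-square integrable function. Assume also that $E^\theta l=0$ and $-E^\theta l'=E^\theta ll^T=i(\theta)>0$ at $z=\theta$, and that $i$ is locally Lipschitz.

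Taylor's formula gives (C). If the bounds are admissible and their diameters tend to zero, then (R) holds with constant $k_t$. Condition (G) holds because $L_t=1+m\log t$. By the law of the iterated logarithm for $\sum l'(X_s,\theta)$, uniformly in $|u|\le2L_t/\sqrt t$,
$$
\log\frac{p_t(\theta+u)}{p_t(\theta)}=t\,u^Ti(\theta)(Z_t^*-\theta)-\frac t2u^Ti(\theta)u+O\big(|u|^2\sqrt{t\log t}+t|u|^3\big).
$$
The remainder tends to zero. This gives (Q), and shows that the maximiser of the likelihood over this region is $Z_t^*+o(t^{-1/2})$. So Theorem \ref{Main} yields statement (1) of the Introduction. No global property of the likelihood is used. The Gamma model of Example 2 in \cite{Sh} is a particular case.

Now let $\tilde\theta_t$ be a method of moments estimator based on the first $\lfloor N_t\rfloor\le t$ observations: a smooth function of a mean of i.i.d.\ vectors with finite third moments. A sum of $n$ such centred vectors can be approximated by a Brownian motion with error $o(n^{1/3})$ \cite{Ein}. So (B2) holds, after rescaling $N_t$, if the asymptotic covariance matrix is non-singular. For $N_t=t$, differentiation of the moment equation shows that the influence function of $\tilde\theta_t$ is $i^{-1}l$ plus a term uncorrelated with $l$. If this term is not zero, Donsker's theorem gives (J) with $\Sigma^*=i(\theta)^{-1}$.

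\medskip
\noindent{\bf Example 2} Let the conditional density of $X_t$ given the past be
$$
\exp\{X_t\,x_t^T\theta-\psi(x_t^T\theta)\},
$$
where $\psi$ is finite on $\R$ and $\psi''>0$. The bounded vectors $x_t$ may be any functions of the past. This includes logistic autoregressions and adaptive designs. Take $A_0=\one$ and
$$
\Psi_t(z)=x_t\big(X_t-\psi'(x_t^Tz)\big),\qquad H_t=\psi''(x_t^TZ_{t-1})^{1/2}x_t .
$$
Suppose that for almost every $\theta$ the bounds are admissible, their diameters tend to zero, and the smallest eigenvalue of $\sum_{s\le t}x_sx_s^T$ is eventually at least $c\log^6t$. Then Theorem \ref{Main} applies.

Indeed, $\eta_t=0$, $r_t=O(|x_t^T\Delta_{t-1}|^2)$ and $L_t=O(\log t)$, which gives (R) and (G). Near $\theta$ the Hessian of $\log p_t$ eventually lies between $-CA_t$ and $-cA_t$. So for (Q) it suffices that the gradient $g$ of $\log p_t$ at $Z_t^*$ satisfies $g^TA_t^{-1}g=O(1)$. With $u=Z_t^*-\theta$, the mean value theorem gives
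$$
g=A_0u+\sum_{s\le t}H_sb_s,\qquad |b_s|\le C|x_s^Tu|\,\big(|x_s^T\Delta_{s-1}|+|x_s^Tu|\big).
$$
By \eqref{rate}, $g^TA_t^{-1}g\le|u|^2+\sum b_s^2=O(L_t^3/\lambda_t)\to0$.

\medskip
\noindent{\bf Example 3} Let $X_t=x_t^T\theta+\xi_t$, $\theta\in\R^m$, with independent standard normal errors and regressors that are arbitrary functions of the past. Gaussian AR($m$) processes, stable or explosive, are of this form. Take $A_0=\one$, $H_t=x_t$ and $\Psi_t(z)=x_t(X_t-x_t^Tz)$, so that \eqref{TSA} is the truncated recursive least squares estimator. Here neither (G) nor consistency is needed.

For a standard normal prior, the posterior is normal with mean $\hat\theta_t=A_t^{-1}\sum_{s\le t}x_sX_s$ and covariance $A_t^{-1}$. If the bounds are admissible for almost every $\theta$, then Lemma \ref{Post} and the half-space argument give Theorem \ref{Main}(a) with $\hat\theta_t$ in place of $Z_t^*$. Since
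$$
A_t(Y_t-\hat\theta_t)=A_{t-1}(Z_{t-1}-\hat\theta_{t-1}),
$$
the sequence $\|Y_t-\hat\theta_t\|_t$ is eventually non-increasing. So, for almost every $\theta$, the truncations stop. From then on $A_t(Z_t-\hat\theta_t)$ is constant, and $\|Z_t-\hat\theta_t\|_t=O(\lambda_t^{-1/2})$.

\section{Appendix}\label{App}

{\bf Proof of \eqref{step}.} Let $w=H_t^Tu-r$. Minimise $\|x-u\|_{t-1}^2+|H_t^Tx-r|^2$ over $x$, first directly and then after substituting $x=u+y$. This gives
$$
\|u\|_{t-1}^2+|r|^2-\|A_t^{-1}(A_{t-1}u+H_tr)\|_t^2=w^T(\one+H_t^TA_{t-1}^{-1}H_t)^{-1}w .
$$
The noise adds $E_{t-1}\zeta^TG\zeta$, where $G=H_t^TA_t^{-1}H_t$. It remains to note that $|G|\le-\log\det(\one-G)=L_t-L_{t-1}$. \epf

\noindent{\bf Proof of Lemma \ref{OU}.} (a) The upper bound is the union bound. For the lower bound let $I_j$ be the indicator that $|\Gamma|$ exceeds $\phi$ on $[2j,2j+1]$, and let $I$ be the sum of $I_j$ over $0\le j<k=\lfloor T/2\rfloor$. The correlation between any square integrable functions of $\Gamma(0)$ and $\Gamma(v)$ is at most $e^{-v/2}$, as is seen from the Hermite expansion. By the Markov property, ${\rm Cov}(I_i,I_j)\le e^{1/2-|i-j|}q$, where $q=q(\phi)$. Hence $EI^2\le(kq)^2+Ckq$ and
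$$
P\{I>0\}\ge(EI)^2/EI^2\ge kq/(kq+C).
$$

(b) We can write $w^T\Gamma(v)=e^{-v/2}\{|x|+B(e^v-1)\}$, where $B$ is a real Brownian motion with variance $w^T\Sigma w$. Note that $\mu\le1/2$ and $\mu\phi\le1$. So, for $v\le2\mu^2$,
$$
e^{-v/2}\ge1-\mu^2\ge3/4,\qquad e^{-v/2}|x|\ge\phi-2\mu,\qquad v\le e^v-1\le2v .
$$
Since $\phi\ge4\mu$, both required inequalities hold if $B\ge-\mu$ on $[0,4\mu^2]$ and $B\ge4\mu$ on $[\mu^2,4\mu^2]$. By scaling, the probability of this event does not depend on $\mu$. It is bounded below in $w$ because $\Sigma$ is non-singular.

(c) We use the Gaussian tail estimate $P\{|\Gamma(0)|\ge\phi\}\asymp\phi^{\nu-2}e^{-\phi^2/2}$ \cite{Zol}. Let $\phi\ge2$. By (b) and the strong Markov property, the expected time in $[0,2]$ during which $|\Gamma|\ge\phi$ is at least $cq(\phi)\phi^{-2}$. This gives the upper bound.

For the lower bound, project onto the leading eigenspace of $\Sigma$, so that we may take $\Sigma=\one$ in $\R^\nu$. Let $p=P\{|\Gamma(0)|>\phi\}$ and $v\le1$. Write $\Gamma(v)=e^{-v/2}\Gamma(0)+(1-e^{-v})^{1/2}\zeta$, with $\zeta$ standard normal and independent of $\Gamma(0)$. If $|\Gamma(v)|>\phi$, then $|\Gamma(0)|>\phi(1+v/8)$ or $|\zeta|>\phi\sqrt v/4$. Therefore
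$$
P\{|\Gamma(0)|>\phi,\ |\Gamma(v)|>\phi\}\le Cp\,e^{-c\phi^2v}.
$$
The number $I$ of points $j/\phi^2\in[0,1]$ at which $|\Gamma|>\phi$ thus satisfies $EI\ge\phi^2p$ and $EI^2\le C\,EI$. Hence $q(\phi)\ge c\phi^2p$. \epf

\noindent{\bf Proof of \eqref{cov}.} By scaling take $\sigma=1$. The law of $K_a$ is rotation invariant, so it suffices to show that $E|K_a|^2=m/J_m(a)$. The stationary law of $\Gamma_a$ is the standard normal law conditioned on $S(0,a)$. Put
$$
F(r)=\int_0^ry^{m-1}e^{-y^2/2}dy,\qquad g(r)=mr^{-m}e^{r^2/2}F(r).
$$
Then $rg'=m+(r^2-m)g$. Solving this equation by a power series shows that $(rg)'=J_m$, and differentiating it gives $g''+(m+1)g'/r-rg'=2g$. Write $J=J_m(a)$, so that
$$
J=m+(a^2-m+1)g(a).
$$
Let ${\cal L}=\frac12\sum_i(\partial_i^2-x_i\partial_i)$. By these equations the vector field $G(x)=xg(|x|)$ satisfies
$$
{\cal L}G=G/2,\qquad {\rm div}\,G=m+|x|^2g(|x|).
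$$
So $f(x)=x-G(x)/J$ has zero normal derivative on $|x|=a$, and ${\cal L}f-f/2=-x$. It\^o's formula for $f(\Gamma_a)^T\Gamma$ and stationarity give
$$
E\,\Gamma_a^T\Gamma=E\,{\rm div}f(\Gamma_a)=m-J^{-1}E\,{\rm div}\,G(\Gamma_a).
$$
Integrating by parts, we find
$$
E|\Gamma_a|^2=m-\frac m{g(a)},\qquad
E|\Gamma_a|^2g(|\Gamma_a|)=\frac m{F(a)}\int_0^arF(r)\,dr=\frac m2\big(a^2-E|\Gamma_a|^2\big).
$$
Therefore $2E\,{\rm div}\,G(\Gamma_a)=m+mJ/g(a)$. Since $E|\Gamma|^2=m$,
$$
E|K_a|^2=E|\Gamma_a|^2+m-2E\,\Gamma_a^T\Gamma=-\frac m{g(a)}+\frac1J\Big(m+\frac{mJ}{g(a)}\Big)=\frac mJ .\qquad\diamondsuit
$$

\end{document}
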